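\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Frontier estimation with statistics of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local polynomial regression on high power-transformed data estimates a frontier by back-transforming a sum whose terms involve one response each. We determine how many responses the terms must involve for the pointwise minimax rate to be attained, when the response is conditionally uniform below a frontier of H\"older smoothness $s\in(k,k+1]$ in $d$ variables. If each comparison of the estimator with a fixed level is decided by the sign of such a sum, the answer is $\max\{1,\binom{k+d}{d}-1\}$. If the estimator is a monotone function of a single sum, the answer is $1$ for $s\leq1$ and $d+1$ for $1<s\leq 2$, and no fixed number suffices for $s>2$. Below these thresholds a power of the sample size is lost, for all transformations and all design-dependent weights. The finite thresholds are reached by estimators built on products of high powers of the data.
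\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times(0,\infty)$. The density $f$ of $X$ is continuous and positive at the origin and, given $X=x$, the response $Y$ is uniform on $[0,g(x)]$. We wish to estimate the \textit{frontier} $g$ at the origin. For $d=1$, Girard and Jacob~\cite{GJ09} fit a local polynomial of degree $k$, with bandwidth $h$, to the variables $(p+1)Y_i^p$, where $p\to\infty$. Their estimator, set to zero when the fit is negative, has the form
\begin{equation}\label{GJ}
\Big((p+1)\sum_{i=1}^n w_i(\X)\,Y_i^p\Big)_+^{1/p},
\end{equation}
where $\X=(X_1,\dots,X_n)$ is the \textit{design}. The case $k=0$ goes back to~\cite{GJ08}, and a variant using several powers is studied in~\cite{GGS}. For a $C^{k+1}$ frontier, the bound of~\cite{GJ09} on the conditional mean square error is $\log^2(nh)/(nhp)$, with $hp\to0$. The resulting rate is slower than $n^{-1/2}$ for every $k$.

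This should be compared with the minimax rate, which is $n^{-s/(s+d)}$ for smoothness $s$. In this and closely related models, optimal rates are obtained with polynomials constrained to lie above the data, either piecewise~\cite{HPT,KT} or locally~\cite{DNS,HPS,HVK,JMR}. Such a fit couples all the responses in the window. In ordinary regression no coupling is needed, since local polynomial least squares is linear in the responses and rate optimal for every smoothness~\cite{FG}. One may therefore hope to repair~(\ref{GJ}) with better weights, another transformation, or correction terms involving pairs or triples of responses. We find exactly when this is possible.

Let us fix the terminology. A \textit{statistic of order} $D\geq 1$ is a sum
\[
U=\sum_{I\subset\{1,\dots,n\},\ |I|\leq D}u_I\big(\X,(Y_i)_{i\in I}\big),
\]
where the $u_I$ are arbitrary real measurable functions, which may change with $n$. No symmetry, smoothness or moment condition is imposed. An estimator $\widehat g_n$ of $g(0)$ is called
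\begin{itemize}
\item \textit{explicit of order $D$} if $\widehat g_n=\Psi(\X,U)$, where $U$ has order $D$ and $\Psi(\X,\cdot)$ is nondecreasing on $\R$;
\item \textit{implicit of order $D$} if, for every $t$, there is a statistic $U_t$ of order $D$ such that $\mathbf 1\{\widehat g_n>t\}$ is a function of $\X$ and of $\mathrm{sign}(U_t)\in\{-1,0,1\}$.
\end{itemize}
Thus~(\ref{GJ}) is explicit of order one, provided its tuning parameters depend on the design only. Explicit estimators are implicit. So are ratios of two statistics of order $D$ with a positive denominator, roots of strictly monotone estimating equations of order $D$, and maxima or quantiles of estimates computed from $D$ responses each.

For $s>0$, put
\[
k=\lceil s\rceil-1,\qquad q=q(s)=\binom{k+d}{d}.
\]
Let $\G(s,L)$ be the class of positive $g$ on $\R^d$ such that the partial derivatives of $\log g$ of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being $(s-k)$-H\"older with constant $L$. An estimator is \textit{rate optimal} if $\widehat g_n/g(0)-1=O_P(n^{-s/(s+d)})$ uniformly on $\G(s,L)$. We prove that the smallest fixed order of a rate optimal estimator is as follows:
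\begin{equation}\label{table}
\begin{array}{l|ccc}
 & s\leq1 & 1<s\leq2 & s>2\\ \hline
\text{explicit} & 1 & d+1 & \text{none}\\
\text{implicit} & 1 & d & q(s)-1
\end{array}
\end{equation}
The number $q-1$ counts the Taylor coefficients of the frontier other than the one being estimated. With any smaller order the rate is missed by a power of $n$. We do not determine the best such power.

The order is the coordinate degree used in~\cite{Kun} to study testing problems through second moments. Such arguments do not control the sign of a statistic, and the variances of our statistics may be infinite. Lower bounds for the signs of polynomials were obtained in~\cite{DKLP} for a high-dimensional Gaussian problem, by moment matching. We know of no earlier result on the order needed for frontier estimation. Our main tool is the polynomial Littlewood--Offord inequality of Meka, Nguyen and Vu~\cite{MNV}, who also apply it along rapidly separating scales to bound the degree needed to approximate the OR function. For the upper bounds, we smooth the dual of the linear program of~\cite{DNS,JMR}. The error analysis there follows these two papers, and the new point is the order of the estimator.

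Section~\ref{prelim} builds a random frontier near which statistics of low order barely react to the data. The lower bounds in~(\ref{table}) are deduced in Section~\ref{lower}. The matching estimators are studied in Section~\ref{upper}, where uniformity is replaced by a tail condition, and Section~\ref{illus} spells out the case $d=1$. The proof of the key proposition and the lemmas are in two appendices.

\section{Preliminary results}\label{prelim}

Fix an order $D$, an integer $k_0\geq1$ and real numbers $s\geq s_0>k_0$. Let $V$ be a linear space of polynomials on $\R^d$ of degree at most $k_0$, of dimension $N\geq1$, with the Euclidean norm of the coefficients. The letters $c,C$ denote positive constants that may change from line to line. Neither they nor the meaning of ``$n$ large'' depend on the design or on the statistic.

Let $J\geq2$ be a constant, chosen in Appendix~I as a function of $(d,D,s_0,k_0,N)$ only. Put
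\[
\sigma=\frac{s_0}{s_0+d},\qquad \kappa=\frac{\sigma}{16J^D},\qquad \zeta=\frac{s_0-k_0}{2(s_0+d)},
\]
and, for $r=1,\dots,D+1$,
\[
M_r=n^{2\kappa J^{r-1}},\quad h_r=(M_r/n)^{1/(s+d)},\quad a_r=h_r^s,\quad T_r=M_r^{\zeta(J-1)}.
\]
Then
\begin{equation}\label{scales}
M_{r+1}=M_r^J,\qquad nh_r^da_r=M_r,\qquad nh_r^d\geq n^\sigma=M_{D+1}^8 .
\end{equation}
Write $\mathcal C_r=[-h_r,h_r]^d$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]^d$ and to zero outside $[-1,1]^d$. Draw $\theta_1,\dots,\theta_D$ uniformly from the unit ball of $V$, independently of each other and of the design, and set
\[
\gamma_r(x)=T_ra_r\,\theta_r(x/h_r)\,\chi(x/h_{r+1}),\qquad \Gamma_r=\gamma_r+\dots+\gamma_D,\qquad\Gamma_{D+1}=0.
\]
We shall compare the three log-frontiers
\[
\gamma=\Gamma_1,\qquad \gamma^\pm(x)=\gamma(x)\pm\frac{a_1}{\log n}\chi(x/h_1).
\]

\begin{proposition}\label{frontier}
For $n$ large and all values of the $\theta_r$:
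\begin{enumerate}
\item[(i)] $e^\gamma$, $e^{\gamma^+}$ and $e^{\gamma^-}$ belong to $\G(s,L)$;
\item[(ii)] $h_r\leq h_{r+1}/2$ and $a_r+\sup|\gamma_r|\leq a_{r+1}$ for $r\leq D$;
\item[(iii)] $\gamma-\Gamma_r$ vanishes outside $\mathcal C_r$, and $|\gamma-\Gamma_r|\leq a_r$, for $r\leq D+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\gamma_r(x)=h_{r+1}^s\varphi(x/h_{r+1})$, where $\varphi$ and its derivatives up to order $k+1$ are bounded by
\[
CT_r(h_r/h_{r+1})^{s-k_0}=CT_rM_r^{-(J-1)(s-k_0)/(s+d)}\leq C/T_r.
\]
Here we used that $(s-k_0)/(s+d)$ increases with $s$. Since $h_{D+1}\to0$, the H\"older norm of $\gamma_r$ tends to zero and $\sup|\gamma_r|=o(a_{r+1})$. By the same scaling, the H\"older norm of $\gamma^\pm-\gamma$ is $O(1/\log n)$. Together with $h_r=o(h_{r+1})$, this gives (i) and (ii). Summing (ii) gives (iii).
\end{proof}

Let $n_r$ be the number of design points in $\mathcal C_r$.

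\begin{proposition}\label{design}
With probability tending to one, the following holds for all $r\leq D+1$, all $P\in V$ of norm one and all $\eta>0$:
\begin{equation}\label{regular}
c\leq\frac{n_r}{nh_r^d}\leq C,\qquad
\frac{\#\{i:X_i\in\mathcal C_r,\ |P(X_i/h_r)|\leq\eta\}}{n_r}\leq C\eta^{1/k_0}+\frac1{M_{D+1}}.
\end{equation}
\end{proposition}

\begin{proof}
The first part follows from Chebyshev's inequality. Given $n_r$, the points $X_i/h_r$ that fall in $[-1,1]^d$ are independent with a bounded density. By the Carbery--Wright inequality~\cite{CW}, the set $\{|P|\leq\eta\}$ has volume at most $C\eta^{1/k_0}$ in this cube. These sets form a Vapnik--Chervonenkis class, so their empirical frequencies are uniformly within $O_P(n_r^{-1/2})$ of their probabilities~\cite{VW}. By~(\ref{scales}), this error is $O_P(M_{D+1}^{-4})$.
\end{proof}

A design satisfying~(\ref{regular}) is called \textit{regular}. We fix one, and generate the responses for all frontiers on the same probability space. Let $\mu$ be the product of counting measure and Lebesgue measure on $\{1,\dots,n\}\times\R$. Let $\Pi$ be a Poisson process of intensity $\mu$, independent of the $\theta_r$, and put
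\[
\omega=\{(i,y)\in\Pi:\ y\leq\gamma(X_i)\}.
\]
Define $\omega^\pm$ from $\gamma^\pm$ in the same way. A configuration such as $\omega$ determines responses through $\log Y_i=\max\{y:(i,y)\in\omega\}$, and we write $U(\omega)$ for the corresponding value of a statistic $U$. Given $\gamma$, the variables $\gamma(X_i)-\log Y_i$ are independent standard exponentials. Hence the $Y_i$ follow our model with frontier $e^\gamma$, and similarly for $\omega^\pm$.

Introduce the boxes
\[
R_r=\{(i,y):\ X_i\in\mathcal C_r,\ |y-\Gamma_r(X_i)|\leq a_r\},\qquad r\leq D+1.
\]
They satisfy $cM_r\leq\mu(R_r)\leq CM_r$. By Proposition~\ref{frontier}, they increase with $r$, and neither $R_r$ nor $\omega\setminus R_r$ depends on $\theta_1,\dots,\theta_{r-1}$. For a finite set $B\subset R_r$, let
\[
\psi_r(B)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\,U\big((\omega\setminus R_r)\cup B'\big).
\]
By M\"obius inversion, $\psi_r$ is the unique function such that
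\begin{equation}\label{mobius}
U\big((\omega\setminus R_r)\cup A\big)=\sum_{B\subset A}\psi_r(B)\quad\text{for all finite }A\subset R_r.
\end{equation}
Finally, set
\[
S_r=\sum_{B\subset\Pi\cap R_r,\ |B|\geq r}|\psi_r(B)|.
\]
The configurations $\omega,\omega^+,\omega^-$ agree outside $R_1$. Therefore
\begin{equation}\label{osc}
\text{any two of }U(\omega),\ U(\omega^+),\ U(\omega^-)\text{ differ by at most }S_1.
\end{equation}
The next result is the heart of the paper and is proved in Appendix~I.

\begin{proposition}\label{key}
For $n$ large, every regular design and every statistic $U$ of order $D$, the following bounds hold conditionally on the design.
\begin{enumerate}
\item[(i)] If $N>D$ and $m$ is a real measurable function of $(\theta_1,\dots,\theta_D)$, then
\[
\PP\big(S_1>|U(\omega)-m|/2\big)\leq Cn^{-2\kappa}.
\]
\item[(ii)] If $V$ is spanned by $x_1^2+\dots+x_d^2$, then for all numbers $m\in\R$ and $\lambda_0\geq0$,
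\[
\PP\big(|U(\omega)-m|\leq\lambda_0,\ S_1>\lambda_0/2\big)\leq Cn^{-2\kappa}.
\]
\end{enumerate}
\end{proposition}

In case (i), it follows from~(\ref{osc}) that
\begin{equation}\label{sign}
\PP\big(\mathrm{sign}(U(\omega^+)-m)\neq\mathrm{sign}(U(\omega^-)-m)\big)\leq Cn^{-2\kappa}.
\end{equation}

\section{Lower bounds for estimators of bounded order}\label{lower}

For $\kappa>0$, write
\[
\varepsilon_n=n^{-(1-\kappa)s/(s+d)},\qquad
\mathcal R_n(\widehat g_n)=\sup_{g\in\G(s,L)}\PP_g\Big(\Big|\frac{\widehat g_n}{g(0)}-1\Big|\geq\varepsilon_n\Big).
\]
Thus $\varepsilon_n$ is the minimax rate for a sample of size $n^{1-\kappa}$. In the proofs, $\kappa$ is that of Section~\ref{prelim}, so that $\varepsilon_n=o(a_1/\log n)$. We say that $\widehat g_n$ \textit{succeeds} on one of the three samples if its relative error for the corresponding frontier is less than $\varepsilon_n$.

\begin{theorem}\label{thimp}
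Suppose $1\leq D<q(s_0)-1$. There is $\kappa=\kappa(d,D,s_0)>0$ such that, for all $s\geq s_0$, all $L>0$ and every sequence of implicit estimators of order $D$,
\[
\liminf_{n\to\infty}\mathcal R_n(\widehat g_n)\geq1/2.
\]
The same holds if $\mathbf 1\{\widehat g_n>1\}$ is only required to be a function of the design and of the signs of at most $n^\kappa$ statistics of order $D$.
\end{theorem}

\begin{proof}
Take $k_0=\lceil s_0\rceil-1$, and let $V$ consist of the polynomials of degree at most $k_0$ that vanish at the origin. Then $N=q(s_0)-1>D$ and $\gamma^\pm(0)=\pm a_1/\log n$. For $n$ large, success on both $\omega^+$ and $\omega^-$ implies
\[
\widehat g_n(\omega^-)<1<\widehat g_n(\omega^+),
\]
so one of the statistics changes sign. By~(\ref{sign}) with $m=0$, this has probability at most $Cn^{-\kappa}$ on a regular design. By Proposition~\ref{design}, the two unconditional probabilities of failure thus add up to at least $1-o(1)$. Each of them is an average over frontiers of $\G(s,L)$, and is therefore at most $\mathcal R_n(\widehat g_n)$.
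\end{proof}

\begin{theorem}\label{thexp}
Suppose either that $s_0>1$ and $1\leq D\leq d$, or that $s_0>2$ and $D\geq 1$ is any fixed integer. There is $\kappa=\kappa(d,D,s_0)>0$ such that, for all $s\geq s_0$, all $L>0$ and every sequence of explicit estimators of order $D$,
\[
\liminf_{n\to\infty}\mathcal R_n(\widehat g_n)\geq1/3.
\]
\end{theorem}

\begin{proof}
Fix a regular design and write $\widehat g_n=\Psi(U)$. As above, it suffices to show that the probability of success on all three samples is uniformly $o(1)$.

In the first case, take $k_0=1$ and let $V$ be the space of affine functions, so that $N=d+1>D$. Let $m$ be the endpoint of the half-line $\{u:\Psi(u)>e^{\gamma(0)}\}$, with $m=0$ if this set is empty or equal to $\R$. Success on $\omega^+$ and $\omega^-$ implies
\[
\Psi(U(\omega^-))<e^{\gamma(0)}<\Psi(U(\omega^+)).
\]
Hence $U(\omega^-)\leq m\leq U(\omega^+)$, with at least one strict inequality, and~(\ref{sign}) applies.

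In the second case, take $k_0=2$ and let $V$ be spanned by $x_1^2+\dots+x_d^2$, so that $\gamma(0)=0$. The set $I=\{u:|\Psi(u)-1|<\varepsilon_n\}$ is a nonrandom interval. Success on the three samples implies that $U(\omega)\in I$, that $U(\omega^-)$ lies to the left of $I$, and that $U(\omega^+)$ lies to its right. We may thus assume that $I$ is nonempty and bounded, with center $m$ and half-length $\lambda_0$. On the event of success, $|U(\omega)-m|\leq\lambda_0$, while $U(\omega^+)-U(\omega^-)$ is positive and at least $2\lambda_0$. So $S_1>\lambda_0/2$ by~(\ref{osc}), and Proposition~\ref{key}(ii) applies.
\end{proof}

\begin{remark}
The constant $\kappa$ does not depend on $s\geq s_0$. Every fixed order therefore saturates: as $s\to\infty$ the minimax exponent $s/(s+d)$ tends to one, whereas the exponents attainable at order $D$ stay below $1-\kappa$.
\end{remark}

\section{Matching estimators and their convergence under general conditions}\label{upper}

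In this section uniformity is replaced by the following assumption, for some $c_0,\beta>0$:
\begin{equation}\label{tail}
0<Y\leq g(X),\qquad \PP\big(Y\geq g(X)e^{-t}\mid X\big)\geq c_0t^\beta\quad\text{for }0\leq t\leq1.
\end{equation}
The uniform distribution satisfies it with $\beta=1$. Let $h$ be a bandwidth and $p>0$ an exponent, and write $Z_i=X_i/h$.

For $k\geq1$, let $v(z)\in\R^{q-1}$ be the vector of nonconstant monomials of degree at most $k$, and let $\bar v$ be its integral over $[0,1]^d$. Put $\mathcal I=\{i:Z_i\in(0,1]^d\}$. Let $\mathcal B$ be the family of sets $B\subset\mathcal I$ such that $(v(Z_i))_{i\in B}$ is a basis of $\R^{q-1}$ in which $\bar v$ has nonnegative coordinates $w_i^B$. With $w_0^B=1-\sum_{i\in B}w_i^B$, we define
\begin{equation}\label{est}
\widehat g_n=\mathop{\arg\min}_{t>0}\sum_{B\in\mathcal B}\Big(t^{w_0^B}\prod_{i\in B}Y_i^{w_i^B}\Big)^p
\end{equation}
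if the $w_0^B$ include both a positive and a negative number, and $\widehat g_n=1$ otherwise. Which case occurs depends on the design only. In the first case, the criterion is a strictly convex function of $\log t$ that tends to infinity at both ends. Hence, for $t>0$,
\[
\widehat g_n>t\iff\sum_{B\in\mathcal B}w_0^B\Big(t^{w_0^B}\prod_{i\in B}Y_i^{w_i^B}\Big)^p<0,
\]
and $\widehat g_n$ is implicit of order $q-1$.

For $k\leq1$, we use the points $Z_i\in[-1,1]^d$. If $k=0$, let $\mathcal B'$ consist of their indices taken singly, with weights $w_i^B=1$. If $k=1$, let $\mathcal B'$ consist of the sets of $d+1$ indices whose points span a nondegenerate simplex containing the origin, and let the $w_i^B$ be the barycentric coordinates of the origin. The estimator
\begin{equation}\label{est2}
\widetilde g_n=\Big(\sum_{B\in\mathcal B'}\prod_{i\in B}Y_i^{pw_i^B}\Big)^{1/p}
\end{equation}
is explicit of order $q$. It is a smoothed version of the local maximum if $k=0$, and of the local linear estimator of~\cite{HVK}, on the logarithmic scale, if $k=1$.

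\begin{theorem}\label{thup}
Suppose $h\to0$ and $nh^d\to\infty$. If $k\geq1$, then
\[
\log\frac{\widehat g_n}{g(0)}=O_P\Big(h^s+(nh^d)^{-1/\beta}+\frac{\log n}p\Big),
\]
uniformly over $g\in\G(s,L)$ and over the conditional distributions satisfying~(\ref{tail}). If $k\leq1$, the same holds for $\widetilde g_n$.
\end{theorem}

\begin{proof}
Write $y_i=\log Y_i$. Let $P_0$ be the Taylor polynomial of degree $k$ of $z\mapsto\log g(hz)$ at the origin. Its error on $[-1,1]^d$ is at most $b_n=Ch^s$. Given a fixed finite family of subcubes of $[-1,1]^d$, let $E$ be the smallest number such that each subcube contains a $Z_i$ with $\log g(X_i)-y_i\leq E$. By~(\ref{tail}),
\[
\PP(E>t)\leq C\exp(-cnh^dt^\beta),\qquad 0\leq t\leq1,
\]
so $E=O_P((nh^d)^{-1/\beta})$. We work on the event $E<\infty$ and put $\Delta=b_n+E$.

For $\widehat g_n$, use the interiors of the subcubes of Lemma~\ref{norm}. All integrals are over $[0,1]^d$. Call a polynomial $P$ of degree at most $k$ \textit{feasible} if $P(Z_i)\geq y_i$ for all $i\in\mathcal I$. For such a $P$, Lemma~\ref{norm} applies to $P-P_0+\Delta$ and gives
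\begin{equation}\label{coercive}
|P(0)-\log g(0)+\Delta|\leq C\Big(\int(P-P_0)+\Delta\Big).
\end{equation}
Consider the linear program
\[
\Phi(a)=\min\Big\{\int P:\ P\text{ feasible},\ P(0)=a\Big\}.
\]
Its constraints can be met by adding to $a$ a large multiple of the first coordinate, and it is bounded by~(\ref{coercive}). Its dual maximizes $a+\sum_{i\in\mathcal I}w_i(y_i-a)$ over the $w_i\geq0$ with $\sum w_iv(Z_i)=\bar v$. The $v(Z_i)$, $i\in\mathcal I$, span $\R^{q-1}$: if $Q$ vanishes at all these points, Lemma~\ref{norm} applied to $Q$ and $-Q$ gives $Q=0$. The dual optimum is thus attained at a basic solution, that is,
\[
\Phi(a)=\max_{B\in\mathcal B}\Big(w_0^Ba+\sum_{i\in B}w_i^By_i\Big).
\]
By~(\ref{coercive}), $\Phi(a)\to+\infty$ as $a\to\pm\infty$, so the $w_0^B$ take both signs.

Since $|\mathcal B|\leq n^q$, the logarithm of the criterion~(\ref{est}) at $t=e^a$, divided by $p$, lies between $\Phi(a)$ and $\Phi(a)+q\log n/p$. As $P_0+b_n$ is feasible, we obtain
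\[
\Phi(\log\widehat g_n)\leq\Phi(P_0(0)+b_n)+\frac{q\log n}p\leq\int P_0+b_n+\frac{q\log n}p.
\]
Applying~(\ref{coercive}) to a polynomial that attains $\Phi(\log\widehat g_n)$ proves the first claim.

For $\widetilde g_n$, choose $q$ subcubes such that one point from each always gives an element of $\mathcal B'$. When $k=1$, small cubes around the vertices of a simplex centered at the origin will do. For every $B\in\mathcal B'$, the weights are nonnegative, add up to one, and satisfy $\sum_{i\in B}w_i^BP_0(Z_i)=\log g(0)$. Hence
\[
\log g(0)-\Delta\leq\max_{B\in\mathcal B'}\sum_{i\in B}w_i^By_i\leq\log g(0)+b_n.
\]
Finally, $\log\widetilde g_n$ is within $q\log n/p$ of this maximum.
\end{proof}

In the uniform model, take $h=n^{-1/(s+d)}$ and $p\geq nh^d\log n$. Theorem~\ref{thup} then gives the rate $n^{-s/(s+d)}$. Together with Theorems~\ref{thimp} and~\ref{thexp} for $s_0=s$, this proves every entry of~(\ref{table}).

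\section{Illustration in the univariate case}\label{illus}

Take $d=1$, $s=k+1$ and uniform responses, as in~\cite{GJ09}. For $k=0$, a back-transformed sum of powers is rate optimal, as was shown in~\cite{GJ08}. For every $k\geq1$, Theorem~\ref{thexp} shows that no design-dependent choice of weights and exponent makes~(\ref{GJ}) rate optimal.

For $k=1$ there are two remedies, and both attain $n^{-2/3}$. The first is the sum over pairs~(\ref{est2}). The second keeps a sum over single observations, but lets the exponent vary with the design point. Indeed, (\ref{est}) is then the root in $t$ of
\[
\sum_{0<X_i\leq h}\Big(1-\frac h{2X_i}\Big)\Big(\frac{Y_i}t\Big)^{ph/(2X_i)}=0.
\]
For $k\geq2$, back-transforming a single statistic fails at every fixed order. An estimating equation whose terms are products of $k$ powers attains $n^{-(k+1)/(k+2)}$, and no implicit estimator of order $k-1$ does.

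\section*{Appendix I: Proof of Proposition~\ref{key}}

The idea is as follows. If $U$ reacts to the points near the frontier, then for some $r$ there are $r$-tuples of such points with large coefficients. We find a line of frontiers along which some of these tuples are buried when moving forward, and others when moving backward. At the position where the scale of $U-m$ is smallest, many disjoint tuples with large coefficients then lie below the frontier. This contradicts anti-concentration.

\medskip
\noindent\textit{Step 1: reduction to one scale.}
In case (i), let $\Lambda=|U(\omega)-m|$. In case (ii), let $\Lambda=\lambda_0$ if $|U(\omega)-m|\leq\lambda_0$, and $\Lambda=\infty$ otherwise. In both cases $|U(\omega)-m|\leq\Lambda$. Put $A_r=\{S_r>2^{-r}\Lambda\}$. We must show that $\PP(A_1)\leq C/M_1$.

If $B$ consists of more than $D$ points with distinct first coordinates, then $\psi_{D+1}(B)=0$, because each term $u_I$ of $U$ ignores one of these points. So $A_{D+1}$ requires two points of $\Pi\cap R_{D+1}$ with the same first coordinate. By~(\ref{scales}),
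\[
\PP(A_{D+1})\leq Cn_{D+1}a_{D+1}^2\leq CM_{D+1}^{-6}.
\]
It remains to bound $\PP(A_r\setminus A_{r+1})$ for a fixed $r\leq D$. Write $M=M_r$ and $\psi=\psi_{r+1}$, and let
\[
F=(A_r\setminus A_{r+1})\cap\{|\Pi\cap R_r|\leq M^2\}.
\]
By Markov's inequality, $\PP(|\Pi\cap R_r|>M^2)\leq C/M$. It is thus enough to prove that $\PP(F)\leq3/M$.

Comparing~(\ref{mobius}) at levels $r$ and $r+1$ gives, for finite $B\subset R_r$,
\[
\psi_r(B)=\sum_{B'\subset\omega\cap(R_{r+1}\setminus R_r)}\psi(B\cup B').
\]
Different pairs $(B,B')$ have different unions. When $|B|\geq r$, the union has more than $r$ elements unless $|B|=r$ and $B'=\emptyset$. Therefore
\[
S_r\leq S_{r+1}+\sum_{B\subset\Pi\cap R_r,\ |B|=r}|\psi(B)|.
\]
On $F$, the variable $\Lambda$ is finite, and the last sum exceeds $2^{-r-1}\Lambda$ and has at most $M^{2r}$ terms. With $\tau=M^{-2r-1}$ and $n$ large, it follows that, on $F$,
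\begin{equation}\label{large}
|\psi(B)|>\tau\Lambda\quad\text{for some }B\subset\Pi\cap R_r\text{ with }|B|=r.
\end{equation}
Moreover, the truncated expansion
\[
W=\sum_{B\subset\omega\cap R_{r+1},\ |B|\leq r}\psi(B)
\]
differs from $U(\omega)$ by at most $S_{r+1}$. Hence, on $F$,
\begin{equation}\label{small}
|W-m|\leq2\Lambda.
\end{equation}

\medskip
\noindent\textit{Step 2: a nonrandom scale.}
From now on, condition on the $\theta_j$ with $j\neq r$ and on $\Pi\setminus R_{r+1}$. The box $R_{r+1}$ and the function $\psi$ are then fixed. The remaining randomness consists of $\theta=\theta_r$ and the independent Poisson process $\Pi\cap R_{r+1}$. We write $\PP_\theta$ for probability given $\theta$, and $R_r(\theta)$ for the smaller box.

Let $\Theta=\{\theta:\PP_\theta(F)\geq2/M\}$. If $\PP(\theta\in\Theta)\leq1/M$, then $\PP(F)\leq3/M$, as required. We assume that $\PP(\theta\in\Theta)>1/M$ and derive a contradiction.

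For $\theta\in\Theta$, let $\lambda(\theta)$ be the smallest median of $\Lambda$ under $\PP_\theta(\,\cdot\mid F)$. In case (ii), $\lambda(\theta)=\lambda_0$. From~(\ref{small}),
\begin{equation}\label{conc}
\PP_\theta\big(|W-m|\leq2\lambda(\theta)\big)\geq1/M.
\end{equation}
Let $G_\theta$ be the set of $r$-tuples of distinct points of $R_r(\theta)$ on which $|\psi|>\tau\lambda(\theta)$. By~(\ref{large}), $\Pi$ contains such a tuple with probability at least $1/M$. The expected number of these tuples is $\mu^{\otimes r}(G_\theta)$. Hence, if $\nu_\theta$ is the normalized restriction of $\mu$ to $R_r(\theta)$, we have for $n$ large
\[
\nu_\theta^{\otimes r}(G_\theta)\geq M^{-1}(CM)^{-r}\geq\alpha,\qquad\text{where }\alpha=M^{-r-2}.
\]

\medskip
\noindent\textit{Step 3: choice of a direction.}
For $z=(i,y)$ and $P\in V$, abbreviate $P(X_i/h_r)$ to $P(z)$. Our first requirement on $J$ is
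\begin{equation}\label{J1}
J\geq(D+2)N^D+1.
\end{equation}
It ensures that $1/M_{D+1}\leq M^{-J}\leq\alpha^{N^r}/M$. With $\eta=(\alpha^{N^r}/M)^{k_0}$, the regularity of the design gives, for $n$ large,
\begin{equation}\label{ball}
\nu_\theta(|P|\leq\eta)\leq\frac{\alpha^{N^r}}{2rN}\quad\text{for all }P\in V\text{ of norm one}.
\end{equation}
Let $\rho=M^{-b}$ and, for $\delta\in V$,
\[
H^\pm_\theta=\{z\in R_r(\theta):\ \pm\delta(z)\geq\rho\},\qquad
\pi^\pm(\theta,\delta)=\nu_\theta^{\otimes r}\big(G_\theta\cap(H_\theta^\pm)^r\big).
\]
We choose the exponent $b$ so that $\rho\leq\alpha^{N^r}\eta^{N^2}/M$ for all $r\leq D$. This choice depends on $(D,N,k_0)$ only, and in particular not on $J$.

In case (i), we have $N>r$, and Lemma~\ref{separation} applies. For $\delta$ uniform in the unit ball of $V$ and each $\theta\in\Theta$, the expectation of $\min(\pi^+,\pi^-)$ is at least $2\rho$ when $n$ is large. This minimum is therefore at least $\rho$ with probability at least $\rho$. By Fubini's theorem, there is a fixed $\delta\neq0$ of norm at most one for which
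\[
\Theta'=\{\theta\in\Theta:\ \pi^+(\theta,\delta)\geq\rho\text{ and }\pi^-(\theta,\delta)\geq\rho\}
\]
has probability at least $\rho/M$.

In case (ii), let $\delta$ be the nonnegative element of $V$ of norm one, and put $\Theta'=\Theta$. Since $N=1$ and $\rho\leq\eta$, inequality~(\ref{ball}) gives $\pi^+(\theta,\delta)\geq\alpha/2\geq\rho$ on $\Theta'$. We shall not need $\pi^-$ in this case.

\medskip
\noindent\textit{Step 4: moving along a line.}
By Fubini's theorem again, there is $\theta^*\in V$ such that $\{t:\theta^*+t\delta\in\Theta'\}$ has Lebesgue measure at least $c\rho/M$. Choose in this set a maximal family $t_0<\dots<t_K$ with gaps at least $3/(\rho T_r)$. Then
\begin{equation}\label{K}
K+1\geq c\rho^2T_r/M.
\end{equation}
Put $\theta^l=\theta^*+t_l\delta$ and $H_l^\pm=H^\pm_{\theta^l}$, and let $\Gamma_r^l$ be the function $\Gamma_r$ for $\theta=\theta^l$.

Suppose that $z=(i,y)$ belongs to $H_l^+$ with $l<j$, or to $H_l^-$ with $l>j$. Since $\chi(X_i/h_{r+1})=1$,
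\[
\Gamma_r^j(X_i)-\Gamma_r^l(X_i)=T_ra_r(t_j-t_l)\delta(z)\geq3a_r,
\]
and so $y\leq\Gamma_r^j(X_i)-2a_r$. This has two consequences. First, $z\notin R_r(\theta^j)$. As $\delta$ has opposite signs on $H_l^+$ and $H_j^-$, all the sets $H_l^\pm$ are pairwise disjoint. Second, by Proposition~\ref{frontier}(iii), $z$ lies below the log-frontier $\gamma$ corresponding to $\theta^j$.

Now choose $j$ to minimize $\lambda(\theta^j)$, and call the minimum $\lambda$. In case (ii) all the values are equal, and we take $j=K$. Under $\PP_{\theta^j}$, the number $m$ is fixed, and $\omega\cap R_{r+1}$ is a Poisson process on a region that contains the $K$ disjoint sets
\[
H_l^+\quad(l<j),\qquad H_l^-\quad(l>j).
\]
For $n$ large, $\Pi\cap R_r(\theta^l)$ has at least $r$ points with probability at least $1/2$. Given their number, these points are independent with distribution $\nu_{\theta^l}$. Hence each of the $K$ sets contains, with probability at least $\rho/2$, an $r$-subset $B$ of $\Pi$ such that
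\[
|\psi(B)|>\tau\lambda(\theta^l)\geq\tau\lambda.
\]
Our second and last requirement on $J$ is
\begin{equation}\label{J2}
\zeta(J-1)>3b+1+(2D+2)(4D+2).
\end{equation}
Then $K\to\infty$, and~(\ref{K}) gives $\rho K\geq cM^{\zeta(J-1)-3b-1}$. Cover $[m-2\lambda,m+2\lambda]$ by at most $5/\tau$ closed intervals of length $\tau\lambda$. Lemma~\ref{anti} yields
\[
\PP_{\theta^j}\big(|W-m|\leq2\lambda\big)\leq CM^{2r+1}(\rho K)^{-1/(4r+2)}=o(1/M),
\]
which contradicts~(\ref{conc}) for $n$ large. None of the constants depends on the variables on which we conditioned, and (\ref{J1})--(\ref{J2}) involve only $(d,D,s_0,k_0,N)$. The proposition is proved.

\section*{Appendix II: Auxiliary results}

We use the following consequence of~\cite[Theorem~1.6]{MNV}, in which a logarithmic factor has been absorbed into the exponent.

\begin{lemma}\label{MNV}
Consider a multilinear polynomial of degree $r$ in independent uniform signs. Suppose that it has $K\geq2$ monomials of degree $r$ with pairwise disjoint sets of variables and with coefficients of modulus at least one. Then it falls in any given interval of length one with probability at most $CK^{-1/(4r+2)}$, where $C$ depends on $r$ only.
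\end{lemma}

Thinning transfers this inequality to Poisson processes.

\begin{lemma}\label{anti}
Let $\Xi$ be a Poisson process with finite nonatomic intensity, and let
\[
W=\sum_{B\subset\Xi,\ |B|\leq r}\psi(B)
\]
with $\psi$ measurable. Let $\ell\geq0$ and $\pi>0$. Suppose that each of $K\geq1$ disjoint sets contains, with probability at least $\pi$, an $r$-subset $B$ of $\Xi$ with $|\psi(B)|>\ell$. Then, for every closed interval $I$ of length $\ell$,
\[
\PP(W\in I)\leq C(\pi K)^{-1/(4r+2)},
\]
where $C$ depends on $r$ only.
\end{lemma}

\begin{proof}
We may assume that $\pi K\geq4$. Take a Poisson process $\Xi^*$ of twice the intensity, give its points independent uniform signs $\xi_z$, and realize $\Xi$ as the set of points with positive sign. The restrictions of $\Xi^*$ to the $K$ sets are independent. By Chebyshev's inequality, outside an event of probability at most $4/(\pi K)$, the process $\Xi^*$ contains at least $\pi K/2$ disjoint $r$-subsets on which $|\psi|>\ell$.

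Condition on such a $\Xi^*$, and let $\ell'>\ell$ be the minimum of $|\psi|$ over these subsets. We have
\[
W=\sum_{B\subset\Xi^*,\ |B|\leq r}\psi(B)\prod_{z\in B}\frac{1+\xi_z}2.
\]
This is a polynomial of degree $r$ in the signs, and the coefficient of $\prod_{z\in B}\xi_z$ is $2^{-r}\psi(B)$ when $|B|=r$. Apply Lemma~\ref{MNV} to $2^rW/\ell'$, covering the image of $I$ by $2^r$ intervals of length one.
\end{proof}

The next lemma is the only place where the dimension of $V$ is compared with the order. Its proof starts with the classical convexity count of complete partite subgraphs of a dense hypergraph~\cite{Erd}.

\begin{lemma}\label{separation}
Suppose $N>r$. Let $\nu$ be a probability measure on a space with a measurable map $z\mapsto x(z)$ into $[-1,1]^d$, and write $P(z)$ for $P(x(z))$. Let $\alpha,\eta\in(0,1)$ satisfy
\[
\nu(|P|\leq\eta)\leq\alpha^{N^r}/(2rN)\quad\text{for all }P\in V\text{ of norm one},
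\]
and let $G$ be a set of $r$-tuples with $\nu^{\otimes r}(G)\geq\alpha$. There is $c>0$, depending on $V$ and $r$ only, such that the sets
\[
G^\pm(\delta)=\{(z_1,\dots,z_r)\in G:\ \pm\delta(z_j)\geq c\eta^N\text{ for all }j\}
\]
satisfy, for $\delta$ uniform in the unit ball of $V$,
\[
\E\min\big\{\nu^{\otimes r}(G^+(\delta)),\ \nu^{\otimes r}(G^-(\delta))\big\}\geq c\,\alpha^{N^r}\eta^{N^2}.
\]
\end{lemma}

\begin{proof}
Draw points $z_{j,l}$, for $j\leq r$ and $l\leq N$, independently from $\nu$ and independently of $\delta$. A \textit{transversal} is one of the $N^r$ tuples $(z_{1,l_1},\dots,z_{r,l_r})$. By Jensen's inequality, applied once in each coordinate, all the transversals belong to $G$ with probability at least $\alpha^{N^r}$.

Let $e(z)\in V$ represent evaluation at $z$, so that $P(z)=\langle P,e(z)\rangle$. These vectors are bounded. Given $z_{j,1},\dots,z_{j,l-1}$, some $P$ of norm one vanishes at all of them. The distance from $e(z_{j,l})$ to the span of the preceding vectors is at least $|P(z_{j,l})|$, and so exceeds $\eta$ except with probability at most $\alpha^{N^r}/(2rN)$. Hence, with probability at least $\alpha^{N^r}/2$, all the transversals are in $G$ and
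\[
|\det(e(z_{j,1}),\dots,e(z_{j,N}))|\geq\eta^N\quad\text{for every }j.
\]
Since the columns are bounded, this implies $\max_l|P(z_{j,l})|\geq c_1\eta^N\|P\|$ for all $P\in V$ and all $j$, with $c_1>0$ depending on $V$ only.

Fix such points. As $N>r$, there is $\delta_0\in V$ of norm $1/2$ that solves the $r$ linear equations
\[
\sum_{l=1}^N\delta_0(z_{j,l})=0,\qquad j=1,\dots,r.
\]
For each $j$, one of the terms is at least $c_1\eta^N/(2N)$, and another is at most $-c_1\eta^N/(2N)$. The same holds with $4N$ in place of $2N$ for every $\delta$ within distance $c_2\eta^N$ of $\delta_0$, if $c_2\leq1/2$ is small enough. Take $c\leq c_1/(4N)$. For each such $\delta$, one transversal lies in $G^+(\delta)$ and another in $G^-(\delta)$.

This last event thus has probability at least $\frac12\alpha^{N^r}(c_2\eta^N)^N$. Given $\delta$, a union bound shows that its probability is at most $N^r$ times the minimum in the statement. Decreasing $c$ if necessary completes the proof.
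\end{proof}

We end with a norm inequality of the kind used in~\cite{DNS,JMR}.

\begin{lemma}\label{norm}
There are an integer $j_0$ and a constant $C$, depending on $d$ and $k$ only, with the following property. Cut $[0,1]^d$ into $j_0^d$ equal subcubes. If a polynomial $Q$ of degree at most $k$ is nonnegative at some point of each subcube, then
\[
\sup_{[0,1]^d}|Q|\leq C\int_{[0,1]^d}Q.
\]
\end{lemma}

\begin{proof}
Denote the supremum by $\|Q\|_\infty$. By equivalence of norms, $\|Q\|_\infty\leq C_1\int|Q|$, and $Q$ oscillates by at most $C_2\|Q\|_\infty/j_0$ on each subcube. Hence $Q\geq-C_2\|Q\|_\infty/j_0$ on $[0,1]^d$, and
\[
\|Q\|_\infty\leq C_1\int Q+2C_1C_2\|Q\|_\infty/j_0.
\]
It suffices to take $j_0\geq4C_1C_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\em Mathematical Research Letters}, 8:233--248, 2001.

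\bibitem{DKLP} I.~Diakonikolas, D.~M. Kane, S.~Liu and T.~Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.

\bibitem{DNS} H.~Drees, N.~Neumeyer and L.~Selk. Hypotheses tests in boundary regression models. arXiv:1408.3979, 2016.

\bibitem{Erd} P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. {\em Israel Journal of Mathematics}, 2:183--190, 1964.

\bibitem{FG} J.~Fan and I.~Gijbels. {\em Local Polynomial Modelling and Its Applications}. Chapman \& Hall, London, 1996.

\bibitem{GGS} S.~Girard, A.~Guillou and G.~Stupfler. Frontier estimation with kernel regression on high order moments. {\em Journal of Multivariate Analysis}, 116:172--189, 2013.

\bibitem{GJ08} S.~Girard and P.~Jacob. Frontier estimation via kernel regression on high power-transformed data. {\em Journal of Multivariate Analysis}, 99:403--420, 2008.

\bibitem{GJ09} S.~Girard and P.~Jacob. Frontier estimation with local polynomials and high power-transformed data. arXiv:1104.0089, 2011.

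\bibitem{HPS} P.~Hall, B.~U. Park and S.~E. Stern. On polynomial estimators of frontiers and boundaries. {\em Journal of Multivariate Analysis}, 66:71--98, 1998.

\bibitem{HVK} P.~Hall and I.~Van Keilegom. Nonparametric ``regression'' when errors are positioned at end-points. {\em Bernoulli}, 15:614--633, 2009.

\bibitem{HPT} W.~H\"ardle, B.~U. Park and A.~B. Tsybakov. Estimation of non-sharp support boundaries. {\em Journal of Multivariate Analysis}, 55:205--218, 1995.

\bibitem{JMR} M.~Jirak, A.~Meister and M.~Rei{\ss}. Adaptive function estimation in nonparametric regression with one-sided errors. {\em The Annals of Statistics}, 42:1970--2002, 2014.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. {\em Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82, Springer, New York, 1993.

\bibitem{Kun} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.

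\bibitem{MNV} R.~Meka, O.~Nguyen and V.~Vu. Anti-concentration for polynomials of independent random variables. {\em Theory of Computing}, 12, 2016. Theorem numbers refer to arXiv:1507.00829.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\end{thebibliography}

\end{document}
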